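\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Etr}{\mathcal E_{\rm train}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Learning Decision-Stump Thresholds\\in Context: A Short Proof by Norm Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax-attention head with two parameters can be pretrained to read a decision threshold off a labeled context. Le, Lok, Nitanda, and Tan proved that constant-step gradient descent on $m$ tasks of size $n$ does this with error $\widetilde O((m\wedge n)^{-1}+N^{-1})$ on fresh contexts of size $N$. We give a short, self-contained proof of their theorem. The main observation is that the two competing parts of the gradient separate in the direction of the parameter vector: the between-class part is nearly nonnegative there, and the within-class part makes the Euclidean norm grow. This holds on a whole half-plane and needs the attention statistics only up to constant factors, which counting sample points in short intervals provides. We therefore analyze the empirical iterates directly, with no population dynamics and no concentration of gradients. The only probabilistic tool is the Chernoff bound. The proof also removes a logarithm from the error bound and allows every step size up to one.
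\end{abstract}

\section{Introduction}
In in-context learning (ICL), a pretrained model with frozen weights solves a new task using the examples in its input \citep{garg2022can}. When the output is an estimate of a parameter behind those examples, the model is an amortized estimator \citep{zammit2025}. A complete guarantee for such an estimator has to show that gradient descent, run on one finite corpus, finds weights that are accurate on new data.

\citet{le2026} gave such a guarantee for decision stumps. A task has a threshold $\alpha\in(0,1)$, and its context $D_{N,\alpha}=\{(X_i,Y_i)\}_{i=1}^N$ consists of independent $X_i\sim\Unif(0,1)$ labeled by $Y_i=\mathbf 1\{X_i\le\alpha\}$. The estimator is the attention head
\begin{equation}
\label{eq:estimator}
F_N(\theta;D_{N,\alpha})=\frac{\sum_{i=1}^N X_ie^{\lambda Y_i+\mu X_i}}{\sum_{i=1}^N e^{\lambda Y_i+\mu X_i}},
\qquad \theta=(\lambda,\mu).
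\end{equation}
It is accurate when $\mu$ is large and $\lambda$ is large enough, relative to $\mu$, to keep attention on the positive class. Training must therefore increase both parameters in a suitable proportion, while the gradient decays to order $\mu^{-3}$.

The original proof follows population gradient flow through several regimes into a narrow logarithmic tube, in which $\mu$ increases. It then carries the tube over to population gradient descent and, by empirical-process bounds on dyadic shells, to empirical gradient descent. This raises two questions:
(1) Is there a measure of progress that increases without confining the parameters to a tube?
(2) Can its increase be verified on the corpus itself, without comparing empirical and population gradients?

We answer both affirmatively, and also shorten the statistical step:
\begin{itemize}
\item \textbf{Norm growth on a half-plane.}
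The quantity $\|\theta\|^4$ increases by a fixed multiple of the step size at each step taken in a certain half-plane. The signs of the two gradient coordinates show that the iterates enter this half-plane and stay in it (Proposition~\ref{prop:drift} and Corollary~\ref{cor:training}).

\item \textbf{Counting in place of gradient concentration.}
These facts tolerate constant-factor errors in the sampling densities. They hold deterministically once each cell of a fixed grid receives between half and twice its expected number of points (Lemma~\ref{lem:coverage}).

\item \textbf{One argument for all fresh-context sizes.}
The estimation error is bounded by a Gibbs average that is monotone in the attention scale. Lowering the scale to one that the context resolves gives error $O(\mu^{-1}+N^{-1})$, with no logarithm (Proposition~\ref{prop:fixed}).
\end{itemize}

Section~\ref{sec:model} fixes the setting and Section~\ref{sec:main} states the theorem. Sections~\ref{sec:statistics} and~\ref{sec:training} present its statistical and optimization halves. Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:discussion} compares the two proofs. The appendices prove every statement in full.

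\section{Problem and training procedure}
\label{sec:model}
\textbf{Tasks and corpus.}
The setting is that of \citet{le2026}. Let $0<\rho<1/2$, $\ell=1-\rho$, and $\Delta=1-2\rho$. The corpus consists of $m$ independent tasks $(\alpha_j,D_{n,\alpha_j})$ with $\alpha_j\sim\Unif([\rho,\ell])$, and it generates the $\sigma$-field $\mathcal F_{\rm pre}$. A fresh context has size $N$ and is independent of the corpus. We write $\avg$ for an average over the $m$ pretraining tasks.

\textbf{Objective and iterates.}
Training is full-batch gradient descent with step size $\gamma$:
\[
\widehat{\mathcal R}_{m,n}(\theta)=\tfrac12\avg\bigl[(F_n(\theta;D_{n,\alpha})-\alpha)^2\bigr],
\qquad
v=(v_\lambda,v_\mu):=-\nabla\widehat{\mathcal R}_{m,n},
\qquad
\theta_{s+1}=\theta_s+\gamma v(\theta_s).
\]
Throughout, $\theta_s=(\lambda_s,\mu_s)$ denotes these empirical iterates.

\begin{assumption}[Large initialization]
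\label{ass:init}
The starting point is deterministic and $\min\{\lambda_0,\mu_0\}\ge L$, where $L$ is a constant depending only on $\rho$, fixed in Appendix~\ref{app:training}.
\end{assumption}
\citet[Assumption~2.1]{le2026} require $\lambda_0/\mu_0\ge\kappa$ and $\mu_0\ge\mu_{\rm init}(\rho,\kappa)$ for a fixed $\kappa>0$. With $\mu_{\rm init}=L/\min\{\kappa,1\}$, their assumption implies ours.

\textbf{Constants.}
Positive constants $c,C$ depend only on $\rho$ and may differ between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{The learned-estimation theorem}
\label{sec:main}
Fix any $C_{\rm stat}>1$ and put $A=A_{m,n}:=(m\wedge n)/\log(C_{\rm stat}mn)$. The phrase ``sufficiently large $A$'' refers to a threshold depending only on $\rho$, $\theta_0$, and $C_{\rm stat}$.

\begin{theorem}[Learned threshold estimation]
\label{thm:main}
There are constants $a,C>0$, depending only on $\rho$, with the following property. Let Assumption~\ref{ass:init} hold, let $0<\gamma\le1$, and let $A$ be sufficiently large. Then
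\[
\mathcal I:=\{s\in\mathbb N:\ aA^4/\gamma\le s\le2aA^4/\gamma\}
\]
is nonempty, and there is an event $\Etr\in\mathcal F_{\rm pre}$ with $\Prob(\Etr)\ge1-(mn)^{-1}$ on which
\begin{equation}
\label{eq:main}
\Prob\left(|F_N(\theta_{\widehat s};D_{N,\alpha})-\alpha|
\le\frac{C}{\alpha-\rho}\left[\frac1A+\frac uN\right]\,\middle|\,\mathcal F_{\rm pre}\right)\ge1-2e^{-u}
\end{equation}
for every $\mathcal F_{\rm pre}$-measurable $\widehat s\in\mathcal I$, each fixed fresh threshold $\alpha\in(\rho,\ell]$, and all $N\ge1$ and $u>0$.
\end{theorem}

This contains Theorem~3.1 of \citet{le2026}. That theorem concerns sufficiently small $\gamma$, thresholds $\alpha\in[\rho+\eta,\ell]$, and a deterministic interval with endpoints $\Theta(A^4/\gamma)$. On an event of probability at least $1-Ce^{-cm}-C(mn)^{-c}$, it bounds the error by
\[
C_\eta\left[\frac{1+\log(1+CAu)}{A}+\frac uN\right]
\]
with conditional probability at least $1-4e^{-u}$, for $u\ge1$. Equation~\eqref{eq:main} gives this with $C_\eta=C/\eta$. Appendix~\ref{app:framework} assembles the proof from the results of the next two sections.

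\section{From a score margin to statistical accuracy}
\label{sec:statistics}
Accuracy needs only a large scale $\mu$ and a lower bound on the ratio $\lambda/\mu$.

\begin{proposition}[Accuracy under a score margin]
\label{prop:fixed}
Let $0<\delta\le\alpha<1$, $\mu>0$, and $\lambda\ge(1-\alpha+\delta)\mu$. For all $N\ge1$ and $u>0$,
\[
\Prob\left(|F_N(\theta;D_{N,\alpha})-\alpha|>\frac{16}{\delta}\left[\frac1\mu+\frac{16u}{N}\right]\right)\le2e^{-u}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:transfer}. For $\delta=\alpha-\rho$, the hypothesis reads $\lambda\ge\ell\mu$. It remains to show that training produces parameters with $\lambda\ge\ell\mu$ and $\mu\ge cA$.

\section{From pretraining to norm growth}
\label{sec:training}

\subsection{The gradient on an evenly covered corpus}
Consider a task containing both labels, and view its attention weights as a probability distribution on the context. Let $p$ and $q=1-p$ be the masses of the positive and negative classes. Let $x_y$ and $\sigma_y^2$ be the conditional mean and variance of $X$ given $Y=y$. Define
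\[
b:=\alpha-x_1,\qquad d:=x_0-x_1,\qquad W:=p\sigma_1^2+q\sigma_0^2,\qquad B:=F_n-\alpha=qd-b.
\]
Thus $b\ge0$ is the within-class bias, $d\in(0,1]$ is the distance between the class means, $W$ is the within-class variance, and $B$ is the residual.

\begin{lemma}[Gradient identities]
\label{lem:gradient}
Suppose every task contains both labels, and put $g:=Bpqd$ and $h:=BW+gd$. Then $v_\lambda=\avg[g]$ and $v_\mu=-\avg[h]$, and both lie in $[-1/4,1/4]$. Moreover,
\begin{equation}
\label{eq:radial}
\langle\theta,v\rangle=\avg\bigl[g\,(\lambda-\mu d)-\mu BW\bigr].
\end{equation}
\end{lemma}

The corpus contains $m+1$ uniform samples: the thresholds, drawn from $[\rho,\ell]$, and the features of each task, drawn from $[0,1]$. We use their randomness only in the next lemma. Put $K:=\lfloor A/16\rfloor$ and $M:=K/4$, so that $M\asymp A$ for large $A$.

\begin{lemma}[Even coverage]
\label{lem:coverage}
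For sufficiently large $A$, there is an event $\Etr\in\mathcal F_{\rm pre}$ of probability at least $1-(mn)^{-1}$ on which the following holds for all $m+1$ samples and all $0<\mu\le M$. Every interval of length $1/\mu$ contains at most a fraction $4/(\Delta\mu)$ of the sample. If the interval lies in the sampling range, it contains at least a fraction $1/(4\mu)$.
\end{lemma}

Coverage determines the size of each quantity in the gradient. Define the \emph{margin} $z$ of a task, and its value $\zeta$ at the lowest possible threshold $\rho$, by
\[
\zeta:=\lambda-\ell\mu,\qquad z:=\lambda-\mu(1-\alpha)=\zeta+\mu(\alpha-\rho).
\]

\begin{lemma}[Attention statistics up to constants]
\label{lem:task}
On $\Etr$, for all $\lambda\in\R$ and $3/\rho\le\mu\le M$, every task contains both labels and satisfies
\begin{equation}
\label{eq:task}
b\asymp\mu^{-1},\qquad W\asymp\mu^{-2},\qquad |d-(1-\alpha)|\le C\mu^{-1},\qquad q/p\asymp e^{-z}.
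\end{equation}
Furthermore, for every $y\in\R$,
\begin{equation}
\label{eq:tail}
\avg\bigl[e^{-z/2}\mathbf 1\{z\ge y\}\bigr]\le Ce^{-y/2}\mu^{-1}.
\end{equation}
\end{lemma}
Appendix~\ref{app:structure} proves these three lemmas.

\subsection{Capture by a half-plane and growth of the norm}
The proof rests on \eqref{eq:radial}. When $\zeta$ exceeds a constant, the factor $\lambda-\mu d=z+O(1)$ is positive for every task. Tasks that overestimate their thresholds have $g>0$, so their between-class terms increase the norm, even though they decrease $\mu$. These terms can be far larger than the rest of the gradient, but their sign lets us discard them. What remains is dominated by $\mu bW\asymp\mu^{-2}$.

\begin{proposition}[Drift inequalities]
\label{prop:drift}
There are constants $Z\ge1$ and $\mu_*\ge3/\rho$, depending only on $\rho$, such that on $\Etr$, for all $\lambda\in\R$ and $\mu_*\le\mu\le M$:
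\begin{enumerate}[label=\textnormal{(\roman*)}]
\item if $\zeta\ge Z$, then $\langle\theta,v\rangle\ge c\mu^{-2}$;
\item if $\zeta\le Z+1$, then $v_\lambda\ge0$ and $v_\mu\le-c\mu^{-2}$;
\item if $\lambda\ge\mu$, then $v_\lambda\le0\le v_\mu$;
\item in all cases, $v_\mu\le C\mu^{-3}$.
\end{enumerate}
\end{proposition}

Part (ii) drives the iterates into the half-plane $\zeta\ge Z$ and keeps them there, and part (i) then makes the norm grow. Part (iii) turns growth of the norm into growth of $\mu$. Part (iv) keeps $\mu$ below $M$ for long enough. The outcome is the following.

\begin{corollary}[Parameters produced by pretraining]
\label{cor:training}
There is $a>0$, depending only on $\rho$, such that under Assumption~\ref{ass:init}, for $0<\gamma\le1$ and sufficiently large $A$, on $\Etr$,
\[
\lambda_s\ge\ell\mu_s\quad\text{and}\quad cA\le\mu_s\le A
\qquad\text{whenever } aA^4\le\gamma s\le2aA^4.
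\]
\end{corollary}
The proofs are in Appendices~\ref{app:drift} and~\ref{app:training}.

\section{Related Work}
\label{sec:related}
\textbf{Training dynamics of in-context estimators.}
The model and the theorem are due to \citet{le2026}, whose proof is the only earlier one we know. We also take from that paper the covariance form of the gradient, the decomposition into two label classes, the picture of balancing followed by sharpening, and the use of a fourth power as the training clock. Equation~\eqref{eq:task} is a coarse finite-sample counterpart of the population formulas in their Lemma~B.1. None of their results is assumed here. \citet{eppert2026} study gradient flow for the related problem of adaptive mean estimation in context.

\textbf{Norm growth and implicit bias.}
Bounding $\langle\theta,-\nabla\mathcal R\rangle$ from below to prove that parameters diverge is a standard device in the study of implicit bias, a subject developed for linear classifiers by \citet{soudry2018}. \citet{lyu2020} use it for homogeneous networks, and \citet{cai2025} prove norm growth for non-homogeneous ones. For attention, \citet{merrill2021} and \citet{tarzanagh2023} connect a growing norm with saturation of the softmax. In the classification arguments, each separated example pushes the parameters outward. Under our squared loss the residuals have both signs, so Proposition~\ref{prop:drift}(i) also needs an average over tasks.

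\textbf{Classical tools.}
We use the multiplicative form of the bound of \citet{chernoff1952}, and the textbook fact that the mean energy of a Gibbs distribution decreases with the inverse temperature. Both are derived where they are introduced.

\section{Discussion}
\label{sec:discussion}
\subsection{Why the tube is not needed}
The advantage of the norm can be seen in the formulas of \citet[Appendix~C]{le2026}. Write $k=\lambda/\mu$. On the curve $\zeta=\log(\mu/x)$, with $x>0$ fixed, their population flow satisfies $\mu^3\dot\mu\to d_{\rm rad}$ and $\mu^4\dot k\to-d_k$, where
\[
d_{\rm rad}=1+\frac{\ell^2}{\Delta}\Bigl(x-\frac{\ell x^2}{2}\Bigr),
\qquad
d_k=\ell+\frac{\ell(1+\ell^2)}{\Delta}\Bigl(x-\frac{\ell x^2}{2}\Bigr).
\]
To obtain an invariant region in which $\mu$ increases, they place its boundary between the positive roots of these two quadratics. This uses the exact coefficients, so the empirical gradient must then be approximated with small relative error. For the norm, the dependence on $x$ cancels:
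\[
\mu^2\langle\theta,\dot\theta\rangle=(1+k^2)\mu^3\dot\mu+k\mu^4\dot k\ \longrightarrow\ (1+\ell^2)d_{\rm rad}-\ell d_k=1.
\]
Our proof does not use this calculation, but it shows why the position within the tube can be ignored. With it go the Laplace expansions, moving barriers, Euler shadowing, entropy bounds, self-normalized moment estimates, and dyadic shells of the original argument.

\subsection{Scope}
The longer analysis yields more than the main theorem. It locates $\lambda/\mu$ to within $O(\log\mu/\mu)$, shows that $\mu$ is eventually monotone, and covers the endpoint $\alpha=\rho$ for long fresh contexts. We do not reprove these separate results. Like the original, our argument requires a large initialization and noiseless labels.

\appendix
\section*{Supplementary Material}
\textbf{Roadmap.}
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:framework} states the Chernoff bound and assembles Theorem~\ref{thm:main}.
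\item Appendix~\ref{app:structure} proves the gradient identities and the counting estimates.
\item Appendix~\ref{app:drift} deduces the drift inequalities.
\item Appendix~\ref{app:training} applies them to the iterates.
\item Appendix~\ref{app:transfer} proves the fresh-context bound.
\end{itemize}

\section{Proof Framework}
\label{app:framework}
\subsection{The Chernoff bound}
Let $S$ be a sum of independent $[0,1]$-valued random variables. Since $2^{-t}\le1-t/2$ and $2^t\le1+t$ on $[0,1]$, we have $\E2^{-S}\le e^{-\E S/2}$ and $\E2^S\le e^{\E S}$. Markov's inequality then gives, for $x>0$,
\begin{equation}
\label{eq:chernoff}
\Prob(S\le x/2)\le e^{-x/8}\ \text{ if }\E S\ge x,
\qquad
\Prob(S\ge2x)\le e^{-x/8}\ \text{ if }\E S\le x.
\end{equation}

\subsection{Assembly of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Etr$ from Lemma~\ref{lem:coverage} and $a$ from Corollary~\ref{cor:training}. The interval $\mathcal I$ is nonempty once $aA^4\ge1$. Given $\mathcal F_{\rm pre}$, the checkpoint $\theta_{\widehat s}$ is fixed and the law of the fresh context is unchanged. On $\Etr$, the corollary gives $\lambda_{\widehat s}\ge\ell\mu_{\widehat s}$ and $\mu_{\widehat s}\ge cA$. Proposition~\ref{prop:fixed} with $\delta=\alpha-\rho$ yields \eqref{eq:main}.
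\end{proof}

\section{Basic Identities and Counting Estimates}
\label{app:structure}
\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Differentiating \eqref{eq:estimator} and conditioning on $Y$ under the attention distribution gives
\[
\partial_\lambda F_n=\Cov(X,Y)=-pqd,
\qquad
\partial_\mu F_n=\Var(X)=W+pqd^2.
\]
Since $v=-\avg[B\nabla F_n]$, the formulas for $v$ follow, and \eqref{eq:radial} is $\avg[\lambda g-\mu h]$. Because $X,Y,\alpha\in[0,1]$, we have $|B|\le1$ and $|\Cov(X,Y)|,\Var(X)\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
Split each sampling range into $K$ equal cells. Let $\Etr$ be the event that, in each of the $m+1$ samples, every cell holds a fraction between $1/(2K)$ and $2/K$ of the points. A cell count has mean at least $(m\wedge n)/K\ge16\log(mn)$, so by \eqref{eq:chernoff} it violates this condition with probability at most $2(mn)^{-2}$. Large $A$ forces $mn\ge3$, and hence $A\le n$. There are then $(m+1)K\le mn/8$ counts, and a union bound gives $\Prob(\Etr)\ge1-(mn)^{-1}$.

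An interval of length $1/\mu$ is $x$ cells long, where $4\le K/\mu\le x\le K/(\Delta\mu)$. It meets at most $x+2\le2x$ cells. If it lies in the sampling range, it contains at least $x-2\ge x/2$ cells. Multiplying by $2/K$ and $1/(2K)$, respectively, gives the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:task}]
Measure each point from the right end of its class: put $t_i=\mu(\alpha-X_i)$ if $Y_i=1$, and $t_i=\mu(1-X_i)$ if $Y_i=0$. The unnormalized attention weights in the two classes are $e^{\lambda+\mu\alpha}e^{-t_i}$ and $e^{\mu}e^{-t_i}$, respectively.

Fix either class. It occupies an interval of length at least $\rho\ge3/\mu$. By Lemma~\ref{lem:coverage}, the window $r\le t<r+1$ holds at most $Cn/\mu$ of its points for each integer $r\ge0$, and at least $cn/\mu$ for $r=0,1,2$. So the class is nonempty, and the sum of $e^{-t_i}$ over it is $\asymp n/\mu$. Comparing the two classes gives $q/p\asymp e^{\mu-\lambda-\mu\alpha}=e^{-z}$.

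Conditionally on the class, attention gives window $r$ mass at most $Ce^{-r}$, and gives each of the windows $0$ and $2$ mass at least $c$. The first fact bounds the conditional mean and variance of $t$ above by $C$, and the second bounds them below by $c$. Hence $\alpha-x_1\asymp\mu^{-1}$, $1-x_0\asymp\mu^{-1}$, and $\sigma_0^2,\sigma_1^2\asymp\mu^{-2}$, which proves \eqref{eq:task}.

Finally, a unit interval of values of $z$ corresponds to an interval of thresholds of length $1/\mu$, and so holds at most a fraction $C/\mu$ of the tasks. Summing over the intervals $[y+r,y+r+1)$, $r\ge0$, proves \eqref{eq:tail}.
\end{proof}

\section{Proof of the Drift Inequalities}
\label{app:drift}
\begin{proof}[Proof of Proposition~\ref{prop:drift}]
We use \eqref{eq:task} throughout. For large $\mu_*$, it implies
\[
q\le Ce^{-z},\qquad \rho/2\le d\le1,\qquad |\lambda-\mu d-z|\le C.
\]
We choose $Z$ in part (i), where the constants do not depend on it, and enlarge $\mu_*$ afterward.

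\textbf{(i) Outward drift.}
Every task has $z\ge\zeta\ge Z$. For large $Z$, this gives $0\le\lambda-\mu d\le2z$. Since $-b\le B\le q-b$, we also have $g\ge-bq$, and therefore
\[
g\,(\lambda-\mu d)-\mu BW\ \ge\ -2zbq+\mu W(b-q)\ \ge\ c\mu^{-2}-C\mu^{-1}(1+z)e^{-z}.
\]
Use $(1+z)e^{-z}\le2e^{-z/2}$ and average over the tasks. By \eqref{eq:radial} and \eqref{eq:tail},
\[
\langle\theta,v\rangle\ge(c-Ce^{-Z/2})\mu^{-2}.
\]
Fix $Z$ large enough that the bracket is at least $c/2$.

\textbf{(ii) Small margin.}
Every task satisfies $g=p\cdot qd(qd-b)\ge-b^2/4$ and $h\ge-bW-b^2/4$, so
\begin{equation}
\label{eq:crude}
g,h\ge-C\mu^{-2}.
\end{equation}
A task with $z\le Z+2$ has $q\ge c$, and hence $B=qd-b\ge c$ for large $\mu_*$. For such a task, $g\ge0$ and $h\ge BW\ge c\mu^{-2}$. If all tasks are of this kind, (ii) follows.

Otherwise, the affine map $\alpha\mapsto\zeta+\mu(\alpha-\rho)$ is at most $Z+1$ at $\rho$ and exceeds $Z+2$ somewhere in $[\rho,\ell]$. The thresholds with $z\in[Z+1,Z+2]$ thus form a subinterval of $[\rho,\ell]$ of length $1/\mu$. By Lemma~\ref{lem:coverage}, it holds at least a fraction $1/(4\mu)$ of the tasks. These tasks have $p,q,B,d\ge c$, so $g,h\ge c$. Applying \eqref{eq:crude} to the others shows that $\avg[g]$ and $\avg[h]$ are both at least $c\mu^{-1}-C\mu^{-2}$. This exceeds $\mu^{-2}$ for large $\mu_*$.

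\textbf{(iii) Large margin.}
If $\lambda\ge\mu$, every task has $z\ge\rho\mu$, so $qd\le Ce^{-\rho\mu}\le b$ for large $\mu_*$. Then $B\le0$, and hence $g,h\le0$.

\textbf{(iv) Speed limit.}
A task has $-h>0$ only if $B<0$. In that case $q<b/d\le C/\mu\le1/2$, so $e^{-z}\le Cq/p\le C_1/\mu$ for a constant $C_1$. Thus $z\ge y:=\log(\mu/C_1)$, and
\[
-h\le b(W+q)\le C\mu^{-3}+C\mu^{-1}e^{-y/2}e^{-z/2}.
\]
By \eqref{eq:tail}, $v_\mu\le C\mu^{-3}+C\mu^{-2}e^{-y}\le C\mu^{-3}$.
\end{proof}

\section{Proof of the Pretraining Guarantee}
\label{app:training}
\begin{proof}[Proof of Corollary~\ref{cor:training}]
Set $L:=2\mu_*+2$, and take $A$ large enough that $M\ge2\mu_0$. Let $\tau\in\{1,2,\ldots,\infty\}$ be the first index with $\mu_\tau\notin[\mu_*,M]$. Parts (i)--(iv) of Proposition~\ref{prop:drift} apply to every step $s\to s+1$ with $s<\tau$. By Lemma~\ref{lem:gradient} and $\gamma\le1$, such a step changes $\lambda$ and $\mu$ by at most $1/4$, and so changes $\zeta$ and $\lambda-\mu$ by at most $1/2$. In particular, $\mu_s>0$ for $s\le\tau$.

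\textbf{1. Capture.}
Let $s_0$ be the first $s<\tau$ with $\zeta_s\ge Z$, and put $s_0=\tau$ if there is none. By (ii), in each step with $s<s_0$, the coordinate $\lambda$ does not decrease and $\mu$ decreases by at least $c\gamma\mu_s^{-2}\ge c\gamma\mu_0^{-2}$. Hence
\[
\gamma s_0\le C\mu_0^3,\qquad \lambda_s\ge\lambda_0\quad(s\le s_0).
\]
Moreover, $\zeta_s\ge Z$ for $s_0\le s<\tau$. Indeed, a step from $\zeta\le Z+1$ increases $\zeta$ by (ii), and a step from $\zeta>Z+1$ is too short to reach $Z$.

\textbf{2. Norm growth.}
For $s_0\le s<\tau$, part (i) gives
\[
\|\theta_{s+1}\|^2\ge\|\theta_s\|^2+2\gamma\langle\theta_s,v(\theta_s)\rangle\ge\|\theta_s\|^2+c\gamma\|\theta_s\|^{-2}.
\]
Squaring yields $\|\theta_{s+1}\|^4\ge\|\theta_s\|^4+c\gamma$. Together with Step~1, this shows that
\begin{equation}
\label{eq:growth}
\lambda_s>0,\qquad \|\theta_s\|^4\ge\lambda_0^4+c\gamma\max\{s-s_0,0\}\qquad(s<\tau).
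\end{equation}

\textbf{3. No early exit.}
Suppose $\tau<\infty$. If $\mu_\tau<\mu_*$, the last step decreased $\mu$, so (iii) forces $0<\lambda_{\tau-1}<\mu_{\tau-1}<\mu_*+1$. Then $\|\theta_{\tau-1}\|<L\le\lambda_0$, contradicting \eqref{eq:growth}. Hence $\mu_\tau>M$.

For $s<\tau$, part (iv) gives $0<\mu_{s+1}\le\mu_s(1+C\gamma\mu_s^{-4})$. Since $\gamma\mu_s^{-4}\le1$, this implies $\mu_{s+1}^4\le\mu_s^4+C\gamma$. Thus $M^4<\mu_0^4+C\gamma\tau$. As $\mu_0\le M/2$ and $M\asymp A$, there is $a>0$, depending only on $\rho$, with $\gamma\tau>2aA^4$. This also holds if $\tau=\infty$.

\textbf{4. From the norm to the attention scale.}
By (iii), $\lambda-\mu$ can increase only while it is negative, and then by at most $1/2$. Hence $\lambda_s-\mu_s\le\max\{\lambda_0-\mu_0,1/2\}\le\lambda_0$ for $s<\tau$.

Now let $aA^4\le\gamma s\le2aA^4$. For large $A$, Steps~1 and~3 give $2s_0\le s<\tau$. Therefore $\lambda_s-\ell\mu_s\ge Z>0$ and $\mu_s\le M\le A$. Finally, \eqref{eq:growth} gives
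\[
cA\le\|\theta_s\|\le\lambda_s+\mu_s\le2\mu_s+\lambda_0,
\]
so $\mu_s\ge cA/4$ once $cA\ge2\lambda_0$.
\end{proof}

\section{Fresh-Context Transfer}
\label{app:transfer}
\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Put $T_i:=\alpha-X_i+(\lambda/\mu)(1-Y_i)$, so that the score of point $i$ is $\lambda+\mu\alpha-\mu T_i$. A positive point has $T_i=|X_i-\alpha|$, and a negative point has $T_i\ge\delta$. In both cases $|X_i-\alpha|\le T_i/\delta$, and therefore
\[
|F_N-\alpha|\le\frac{H(\mu)}{\delta},
\qquad\text{where}\quad
H(\nu):=\frac{\sum_iT_ie^{-\nu T_i}}{\sum_ie^{-\nu T_i}}.
\]
The derivative of $H$ is minus a variance, so $H$ is nonincreasing. Set $\nu:=\min\{\mu,N/(16u)\}$. If $\nu\delta<1$, the claimed error bound exceeds one and there is nothing to prove. Otherwise $\nu\alpha\ge1$, and it suffices to show that $H(\nu)\le16/\nu$ with probability at least $1-2e^{-u}$.

On each class, $T_i$ is a translate of $-X_i$. Its density is thus supported on $[0,\infty)$, is at most $2$, and is at least $1$ on $[0,\alpha]$. Consequently,
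\[
\E\bigl[\nu T_ie^{-\nu T_i}\bigr]\le\frac2\nu,
\qquad
\E\bigl[e^{-\nu T_i}\bigr]\ge\frac{1-e^{-\nu\alpha}}{\nu}\ge\frac1{2\nu}.
\]
Both random variables lie in $[0,1]$. By \eqref{eq:chernoff}, outside an event of probability at most $2e^{-N/(16\nu)}\le2e^{-u}$,
\[
\sum_i\nu T_ie^{-\nu T_i}\le\frac{4N}{\nu},
\qquad
\sum_ie^{-\nu T_i}\ge\frac{N}{4\nu}.
\]
Dividing gives $\nu H(\nu)\le16$.
\end{proof}

\end{document}
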